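# Standard bi-quadratic optimization problems and power reformulations: generically exact and scale-free sum-of-squares certificates

Claude

*Autonomous unpublished manuscript*

**Abstract** Squaring the variables removes the sign constraints of a Standard Bi-Quadratic Optimization Problem (StBQP), but the resulting bi-quartic form need not certify the optimal value by a sum of squares. We study the substitutions $x_j=z_j^{2k}$, without multipliers or denominators. For almost every StBQP, some $k$ gives an exact certificate. This follows from a local–global principle for problems with finitely many minimizers that have a common support and satisfy strict complementarity. Next, every polynomial that is nonnegative on the orthant has such a certificate after an arbitrarily small *relative* change of each coefficient, with $k$ depending only on its monomials and on the tolerance. No fixed multiplier has this property. Finally, in fixed dimensions the error of the $k$th bound for the StBQP is $O((\log k)^{-4+\gamma})$ for every $\gamma>0$, and the exponent 4 is best possible for two simplices with four vertices each.

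**Keywords** Polynomial optimization · Standard simplex · Copositivity · Sums of squares · Optimality conditions

## 1 Introduction

The subject of this paper is the StBQP

$$p^*=\min\Big\{p(x,y)=\sum_{i,i'=1}^n\sum_{j,j'=1}^m a_{iji'j'}\,x_iy_jx_{i'}y_{j'}:(x,y)\in\Delta_n\times\Delta_m\Big\},\tag{1.1}$$

where $\Delta_n\subset\mathbb R^n$ is the standard simplex. Bomze, Ling, Qi and Zhang [3], following [4], squared the variables and showed that the resulting bi-quartic problem has the same local and global solutions. Local methods can then produce candidates, but they do not prove global optimality. A sum-of-squares decomposition would, yet it may fail to exist already for $n=m=2$. The usual remedy is a polynomial multiplier [15]. We ask whether the change of variables alone suffices when the square is replaced by a higher even power.

Let $\Sigma_k$ consist of the finite sums $h=\sum_a h_ax^a$, with nonnegative exponents in $k^{-1}\mathbb Z$, such that $h(z_1^{2k},z_2^{2k},\dots)$ is a sum of squares of real polynomials. Then $\Sigma_k\subseteq\Sigma_{k\ell}$, and we put $\Sigma_\infty=\bigcup_k\Sigma_k$. With $W=(\sum x_i)^2(\sum y_j)^2$, the number

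$$p_k=\max\{\lambda:p-\lambda W\in\Sigma_k\}\le p^*\tag{1.2}$$

is the value of a semidefinite program. The level $k=1$ corresponds to the formulation of [3]. We prove three results.

1. **Exactness** (Theorem 5.1 and Corollary 5.1). Suppose that (1.1) has finitely many global minimizers, with a common support and strict complementarity. Then $p_k=p^*$ for some $k$ if and only if $p-p^*$, restricted to their face, is a sum of squares of formal power series at each minimizer. In particular, $p_k=p^*$ for some $k$ for almost every instance.
2. **Scale-free certificates** (Theorem 6.1). Let $|f|$ arise from $f$ by taking absolute values of the coefficients. Given a finite set of monomials and $\varepsilon>0$, a single $k$ gives $f+\varepsilon|f|\in\Sigma_k$ for all $f$ on these monomials that are nonnegative on the orthant.
3. **The convergence exponent** (Corollary 4.2 and Theorem 7.1). For fixed $n,m$ and $\gamma>0$ we have $p^*-p_k=O((\log k)^{-4+\gamma})$. An instance with $n=m=4$ has $p^*-p_k\ge c(\log k)^{-4}$.

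Power substitutions were studied by Reznick [18]. They turn forms derived from the arithmetic–geometric mean inequality into sums of squares [17]. As recounted in [17, Sect. 4], Reznick considered whether this holds for all nonnegative forms, and found that the Horn form is a counterexample for every $k$. Thus exactness requires some hypothesis.

Bodirsky, Kummer and Thom [2] showed that a cone of nonnegative polynomials with prescribed support is semidefinite representable precisely when one power substitution works throughout the cone. They also observed [2, Prop. 3.6] that real linear functionals on the whole group ring $\mathbb R[\mathbb Q^n]$ cannot separate nonnegative elements from sums of squares. That statement involves unbounded exponents, whereas a certificate must stay within the Newton polytope. A different denominator-free approach adds terms of growing degree [12, 11].

Our first result is an analogue, without multipliers, of Scheiderer's local–global principle [21] and the finite convergence theorems in [13, 14]. Our third result shows that (1.2) is much slower in the worst case than the usual hierarchy on the sphere [9]. Its advantage is the second result, which fails for every fixed multiplier.

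Section 2 explains this failure, and Sect. 3 collects optimality conditions. Section 4 proves the basic error estimate. Section 5 treats exactness, and Sect. 6 obtains scale-free certificates from a penalty function. Section 7 contains the lower bound.

We use the following notation. All variables are collected in $x\in\mathbb R^N$ and divided into $r$ blocks, so $r=2$ for (1.1). The product of the corresponding simplices is $X$, and $W$ is the product of the squared block sums. If $S\subseteq\{1,\dots,N\}$ meets every block, $X_S$ is the set of points of $X$ with support $S$. *Copositive* means nonnegative on the orthant, and $\|f\|$ is the largest absolute value of a coefficient of $f$. Positive constants $c,C$ may change from line to line. They may depend on the dimensions and on parameters declared fixed, but never on $k$.

## 2 Motivation: multipliers and rescaling

Copositivity and the cones $\Sigma_k$ are invariant under positive rescaling of the variables, and rescaling commutes with $f\mapsto f+\varepsilon|f|$. Multipliers destroy this invariance [19, 8]. Reznick's argument from [19] shows that they give no uniform relative tolerance below the trivial value $\varepsilon=1$.

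**Proposition 2.1** *Let $n=m=2$ and $0\le\varepsilon<1$, and let $q\ne0$ be a copositive polynomial. Then some copositive bi-quadratic form $f$ satisfies $q\cdot(f+\varepsilon|f|)\notin\Sigma_1$.*

*Proof* The form $f_0=x_1^2y_1y_2+x_1x_2y_1^2+x_2^2y_2^2-3x_1x_2y_1y_2$ is copositive by the arithmetic–geometric mean inequality. At $x=(z^2,1)$, $y=(w^2,1)$, the form $F=f_0+\varepsilon|f_0|$ equals

$$(1+\varepsilon)(z^4w^2+z^2w^4+1)-3(1-\varepsilon)z^2w^2.$$

As in Motzkin's example, the squared polynomials could only involve $1,zw,z^2w,zw^2$, so the coefficient of $z^2w^2$ would be nonnegative. Hence $F\notin\Sigma_1$.

If the assertion failed, rescaling would give $q(Dx)F(x)\in\Sigma_1$ for all positive diagonal $D$. Suitable positive multiples of $q(Dx)$ converge to a monomial $x^a$. Sums of squares of bounded degree form a closed cone, so $x^aF\in\Sigma_1$. Cancelling $z^a$ from each squared polynomial gives $F\in\Sigma_1$, a contradiction. □

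## 3 Optimality conditions for the StBQP

Put $f=p-p^*W$. At a global minimizer in $X_S$ we have $\partial_jf=0$ for $j\in S$ and $\partial_jf\ge0$ for $j\notin S$. *Strict complementarity* means

$$\partial_jf>0\quad\text{for all }j\notin S.\tag{3.3}$$

The minimizer is *nondegenerate* if, in addition, the Hessian of $p|_{X_S}$ is positive definite there. The following standard fact is included for completeness.

**Proposition 3.1** *For Lebesgue almost all coefficients, (1.1) has exactly one global minimizer, and it is nondegenerate.*

*Proof* A linear function $c^\top x$ agrees on $X$ with a bi-quadratic form. By Fubini's theorem it suffices to treat $p+c^\top x$ for fixed $p$ and almost all $c$. The optimal value is concave in $c$ and every minimizer is a supergradient, which gives uniqueness almost everywhere.

Consider the gradient map of $p$ on the affine hull of a face. Its critical values form a null set by Sard's theorem, and so does the image of the affine hull of any proper subface. Avoiding the first set for every face gives the Hessian condition. Avoiding the second gives (3.3). □

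## 4 Power formulation of the StBQP

### 4.1 General multi-homogeneous forms

For rational $d>0$, let $\mathcal F_d$ be the span of the $x^a$ with $a\in dX\cap\mathbb Q^N$. Let $\mathcal F_{d,k}$ be the span of those with $a\in k^{-1}\mathbb Z^N$. Such $a$ are called *grid points*.

**Theorem 4.1** *Fix the blocks, an integer $k_0\ge1$ and $\gamma>0$. There is $C$ such that every copositive $f\in\mathcal F_{2,k_0}$ satisfies*

$$f+C\|f\|(\log k)^{-4+\gamma}\,W\in\Sigma_k$$

*for all multiples $k\ge2$ of $k_0$.*

The proof is by duality. We continue a dual functional approximately to complex exponents with imaginary parts up to order $\log k$, and apply it to a decomposition into squares of smooth functions. The continuation is a finite, quantitative counterpart of the representation of exponentially convex functions as Laplace transforms [7].

A *state* is a linear functional $L$ on $\mathcal F_{2,k}$ that is nonnegative on $\Sigma_k\cap\mathcal F_{2,k}$ and has $L(W)=1$. We extend it complex linearly. All constants below are independent of $L$.

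For each $S$ choose a set $I\subseteq S$ of *pivots*, one per block. Put $J=S\setminus I$ and $x_I=\prod_{i\in I}x_i$, and let $t_j$ be $x_j$ divided by the pivot variable of its block. In the coordinates $(a_j)_{j\in J}$, the set $dX_S$ is open and convex, and $x^a=x_I^d\prod_{j\in J}t_j^{a_j}$.

**Lemma 4.1** (a) *Every state satisfies $0\le L(x^a)\le1$ at all grid points of $2X$. An element of $\mathcal F_{2,k}$ lies in $\Sigma_k$ if all states are nonnegative on it.*

(b) *Let $d\in\{1,2\}$, and let $\prod_{j\in J}[\alpha_j,\beta_j]\subset dX_S$ be a box whose corners are grid points. Let $h_j(t)$ be a complex combination of the $t^c$ with $c\in[\alpha_j,\beta_j]\cap k^{-1}\mathbb Z$, such that $|h_j(t)|\le t^{\alpha_j}+t^{\beta_j}$ for $t>0$. Put $h=x_I^d\prod_jh_j(t_j)$. Then $|L(h)|\le4^N$ if $d=2$, and $L(h\bar h)\le4^N$ if $d=1$.*

*Proof* (a) Let $L$ be in the dual cone. Monomials lie in $\Sigma_k$, and so does $x^{a+v}+x^{a-v}-2x^a$ whenever the three exponents are grid points of $2X$. Thus $a\mapsto L(x^a)$ is nonnegative and convex along grid lines. Moving mass between two coordinates of a block, we see that its maximum is attained at a vertex. There $L(x^a)\le L(W)$, because $W-x^a$ has nonnegative coefficients. Hence every nonzero $L$ is a positive multiple of a state. The last assertion follows because the cone is closed.

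(b) Let $d=2$. If all $h_j$ are nonnegative, then $h\in\Sigma_k$, since nonnegative univariate polynomials are sums of squares. For real $h_j$, write $h_j=h_j^+-h_j^-$ with $2h_j^\pm=t^{\alpha_j}+t^{\beta_j}\pm h_j$. Expanding the product gives

$$|L(h)|\le L\Big(x_I^2\prod_j(t_j^{\alpha_j}+t_j^{\beta_j})\Big)\le2^N.$$

For complex $h_j$, split into real and imaginary parts. For $d=1$, apply the real case to $h_j\bar h_j\le2(t^{2\alpha_j}+t^{2\beta_j})$. □

From now on write

$$T=\log k,\qquad \omega_M(\zeta)=\Big(\frac{1+|\operatorname{Im}\zeta|}{T}\Big)^M,\qquad U(a,\varrho)=\{\zeta:|\operatorname{Re}\zeta-a|_\infty\le\varrho\}.$$

**Lemma 4.2** *Fix $q$ and $\varrho>0$. For large $k$ and every $a\in\mathbb R^q$ there are functions $\lambda_c$, indexed by the grid points $c\in U(a,\varrho)$, with the following properties. They are tensor products of univariate functions, bounded and holomorphic on $U(a,2\varrho)$, and real at real points, and $\lambda_c(c')=\delta_{cc'}$. If $h$ is holomorphic with $|h|\le1$ on $U(a,2\varrho)$, then for every integer $M\ge0$,*

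$$\Big|h(\zeta)-\sum_ch(c)\lambda_c(\zeta)\Big|\le C_M\,\omega_M(\zeta)\qquad(\zeta\in U(a,\varrho)).\tag{4.4}$$

*Proof* First let $q=1$. Put $\kappa=\pi/(8\varrho)$ and

$$b_c(\zeta)=\frac{\sin\kappa(\zeta-c)}{\cos\kappa(\zeta+c-2a)},\qquad B=\prod_cb_c,\qquad\lambda_c(\zeta)=\frac{B(\zeta)e^{(c-\zeta)^2}}{B'(c)(\zeta-c)}.$$

A direct calculation gives

$$1-|b_c(\zeta)|^2=\frac{\cos(2\kappa(\operatorname{Re}\zeta-a))\cos(2\kappa(c-a))}{|\cos\kappa(\zeta+c-2a)|^2}.$$

This vanishes on the boundary of $U(a,2\varrho)$ and is at least $\frac12e^{-2\kappa|\operatorname{Im}\zeta|}$ on $U(a,\varrho)$. There are at least $\varrho k$ nodes, so on $U(a,\varrho)$

$$|B(\zeta)|\le\exp\big(-\tfrac14\varrho k\,e^{-2\kappa|\operatorname{Im}\zeta|}\big)\le C_M\omega_M(\zeta).$$

For the last step, distinguish whether $|\operatorname{Im}\zeta|\le T/(4\kappa)$ or not. By the residue theorem,

$$h(\zeta)-\sum_ch(c)\lambda_c(\zeta)=\frac{B(\zeta)}{2\pi i}\int_{\partial U(a,2\varrho)}\frac{h(\xi)e^{(\xi-\zeta)^2}}{B(\xi)(\xi-\zeta)}\,d\xi.$$

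The integral is bounded by a constant, which proves (4.4).

For general $q$, let $P_j$ be this interpolation operator in the $j$th variable. The case $M=0$ shows that $P_j$ is uniformly bounded from the supremum norm on the wide strip to that on the narrow strip. Now use $1-P_1\cdots P_q=\sum_jP_1\cdots P_{j-1}(1-P_j)$. □

For $d\in\{1,2\}$ put $K_d=dX\cap(4Nk_0)^{-1}\mathbb Z^N$. Call $\zeta\in\mathbb C^N$ an *admissible exponent of degree $d$* if its block sums equal $d$, its real part lies in $K_d$, and $\zeta_j=0$ whenever $\operatorname{Re}\zeta_j=0$. Then $x^\zeta$ extends continuously to the closed orthant.

**Lemma 4.3** *For large $k$ there is a bounded continuous map $E$ from the admissible exponents of degree $d$ to $\mathcal F_{d,k}\otimes\mathbb C$, with $E(\bar\zeta)=\overline{E(\zeta)}$ and with $E(a)=x^a$ at grid points, such that every state satisfies the following.*

(a) *For $\zeta,\zeta'$ of degree one,*

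$$|L(E(\zeta)E(\zeta'))-L(E(\zeta+\zeta'))|\le C_M\big(\omega_M(\zeta)+\omega_M(\zeta')\big).$$

(b) *If $\nu$ is a finite complex measure on the admissible exponents of degree two and $\int x^\zeta d\nu(\zeta)=0$ for all $x>0$, then*

$$\Big|\int L(E(\zeta))\,d\nu(\zeta)\Big|\le C_M\int\omega_M\,d|\nu|.$$

*Proof* For each $d$ and $S$ put $\Omega=\operatorname{conv}(K_d\cap dX_S)+[-\rho,\rho]^J$. Fix $\rho>0$ so small that $\Omega+[-12\rho,12\rho]^J\subset dX_S$ in all cases. For $a\in\Omega$, use Lemma 4.2 with $\varrho=4\rho$ to define

$$E_a(\zeta)=\sum_c\lambda_c(\zeta)x^c,\qquad E(\zeta)=E_{\operatorname{Re}\zeta}(\zeta).$$

Then $E_a(\zeta)=x_I^d\prod_jh_j(t_j)$, where $h_j(t)$ is the univariate interpolant of $\zeta_j\mapsto t^{\zeta_j}$. For $\zeta\in U(a,4\rho)$, (4.4) with $M=0$ gives $|h_j(t)|\le C(t^{a_j-8\rho}+t^{a_j+8\rho})$. Round these two exponents outwards to the grid. Lemma 4.1(b) then shows that, on $U(a,4\rho)$, the quantity $L(E_a\overline{E_a})$ is uniformly bounded if $d=1$, and $\Lambda_a:=L(E_a)$ is uniformly bounded if $d=2$.

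(a) Let $a,a'\in K_1$, possibly on different faces. On $U(a,2\rho/N)\times U(a',2\rho/N)$ consider the holomorphic function

$$L(E_a(\zeta)E_{a'}(\zeta'))-\Lambda_{a+a'}(\zeta+\zeta').$$

It is uniformly bounded by the Cauchy–Schwarz inequality for $L$. It vanishes at all pairs of grid points, because $x^cx^{c'}=x^{c+c'}$. Now (4.4) gives (a).

(b) Split $\nu$ according to the support of $\zeta$. Setting variables to zero and using induction on the size of the support, we find that each part satisfies the hypothesis. So we may work with one $S$, in the coordinates $\mathbb C^J$, and assume

$$\int e^{\zeta\cdot u}\,d\nu(\zeta)=0\qquad(u\in\mathbb R^J).\tag{4.5}$$

The case $J=\emptyset$ is trivial. If $a,a'\in\Omega$ and $|a-a'|_\infty\le\rho$, then $\Lambda_a-\Lambda_{a'}$ is bounded on $U(a,2\rho)$ and vanishes at its grid points. Hence

$$|\Lambda_a-\Lambda_{a'}|\le C_M\omega_M\quad\text{on }U(a,\rho).\tag{4.6}$$

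Fix $\varphi\in C_c^\infty(\mathbb R^J)$ with integral one, and put $\hat\varphi(\xi)=(2\pi)^{-|J|}\int\varphi(u)e^{-\xi\cdot u}du$. This entire function decreases rapidly in the imaginary directions. For $a\in\Omega$ and $v\in\mathbb R^J$ define

$$R_a(\zeta,v)=\int_{\mathbb R^J}\Lambda_a(\xi)\,e^{(\zeta-\xi)\cdot v}\,\hat\varphi(\xi-\zeta)\,d\tau,\qquad\xi=a'+i\tau.$$

By Cauchy's theorem, the value is the same for all $a'$ with $|a'-a|_\infty\le\rho$. By (4.5), $\int R_a(\zeta,v)\,d\nu(\zeta)=0$.

Write $b=\operatorname{Re}\zeta$. For $a,a'\in\Omega$ with $|a-a'|_\infty\le\rho$, the boundedness of $\Lambda_a$ and (4.6) give

$$|R_a|\le Ce^{(b-a')\cdot v},\qquad|R_a-R_{a'}|\le C_M\omega_M(\zeta)e^{(b-a')\cdot v}.\tag{4.7}$$

Taking $a=b$ and $a'=b+\rho\operatorname{sgn}v$ shows that $R_b$ is integrable in $v$. Taking $a'=b$, Fourier inversion gives $\int R_b(\zeta,v)\,dv=\Lambda_b(\zeta)=L(E(\zeta))$.

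Choose measurably a vertex $a(v)$ of $\Omega$ that maximizes $a\cdot v$. It does not depend on $\zeta$. Go from $b$ to $b+\rho\operatorname{sgn}v$, and then along a segment to $a(v)$, in boundedly many steps of length at most $\rho$. Every point $a'$ reached satisfies $(b-a')\cdot v\le-\rho|v|_1$. By (4.7), $|R_{a(v)}|\le Ce^{-\rho|v|_1}$ and

$$\Big|L(E(\zeta))-\int R_{a(v)}(\zeta,v)\,dv\Big|\le C_M\omega_M(\zeta).$$

Integrate against $\nu$. The term containing $R_{a(v)}$ vanishes by Fubini's theorem, which proves (b). □

The next lemma is a local form of the Fefferman–Phong decomposition [10]. We repeat their argument because we need bounds on all derivatives.

**Lemma 4.4** *Let $0<\delta\le1$. Let $F\ge\delta^4$ be smooth on the unit ball of $\mathbb R^q$, with $\|F\|_{C^M}\le A_M$ for all $M$. On the ball of radius $c\delta$, $F$ is a sum of at most $q+1$ squares of real functions with $C^M$-norms at most $C_M\delta^{-M}$. The constants depend only on $q$ and the sequence $(A_M)$.*

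*Proof* We use induction on $q$, the case $q=0$ being trivial. Divide $F$ by a constant and adjust $\delta$ so that

$$\sigma=\max\{F(0)^{1/4},\|\nabla^2F(0)\|^{1/2}\}\in[\delta,1].$$

Put $\tilde F(s)=\sigma^{-4}F(\sigma s)$. Its value and Hessian at zero are bounded, as are its derivatives of each order at least four. The inequalities $\tilde F(\pm s)\ge0$ bound the odd part of its cubic Taylor polynomial. So all its $C^M$-norms are bounded. By rescaling, it suffices to prove the assertion for $\tilde F$, with $\delta/\sigma$ in place of $\delta$.

Let $\eta>0$ be a small constant. If $\tilde F(0)\ge\eta$, take $\sqrt{\tilde F}$ on a ball of constant radius. Otherwise $\|\nabla^2\tilde F(0)\|=1$, and nonnegativity gives

$$|\nabla\tilde F(0)|\le C\sqrt\eta,\qquad\nabla^2\tilde F(0)\succeq-C\sqrt\eta\,\mathrm{Id}.$$

After a rotation, $\partial_1^2\tilde F(0)=1$, so $\partial_1^2\tilde F\ge\frac12$ on a ball whose radius is independent of $\eta$. For small $\eta$, the equation $\partial_1\tilde F(s_1,s')=0$ therefore has a solution $s_1=\xi(s')$ with bounded derivatives, for $s'$ in a ball of constant radius. Taylor's formula gives

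$$\tilde F(s)=(s_1-\xi(s'))^2H(s)+\tilde F(\xi(s'),s'),\qquad H\ge\tfrac14.$$

The first term is the square of a function with bounded derivatives. The induction hypothesis applies to the second after a constant dilation. □

**Lemma 4.5** *Let $f\in\mathcal F_{2,k_0}$ be copositive, with $\|f\|\le1$, and let $0<\delta\le1$. There are at most $C\delta^{-N}$ measures $\nu_\ell$ on the admissible exponents of degree one such that*

$$f+\delta^4W=\sum_\ell\Big|\int x^\zeta d\nu_\ell\Big|^2,\qquad\int(1+|\operatorname{Im}\zeta|)^Md|\nu_\ell|\le C_M\delta^{-M-2N-1}.$$

*The constants do not depend on $f$ or $\delta$.*

*Proof* Put $x_j=z_j^{2k_0}$. Each choice $I$ of one index per block gives a chart of the product of the real projective spaces of the blocks of $z$. Its coordinates are the ratios $s_j$, $j\notin I$. Fix smooth functions $\chi_I$, supported in $\{|s|_\infty\le2\}$, with $\sum_I\chi_I^2=1$.

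In such a chart, $f+\delta^4W=x_I^2F(s)$, where $F$ is a polynomial with bounded coefficients and $F\ge\delta^4$ on $\mathbb R^{N-r}$. Apply Lemma 4.4 and a partition of unity by squares at scale $c\delta$. This writes $\chi_I^2F$ as a sum of at most $C\delta^{-N}$ squares $G^2$, with $G$ supported in $\{|s|_\infty\le2\}$ and $\|G\|_{C^M}\le C_M\delta^{-M}$. It remains to represent each $x_IG$.

Let $Z_j$ set $s_j=0$. Then $G=\sum_JG_J$, where $J$ runs over the subsets of the chart coordinates and $G_J=\prod_{j\in J}(1-Z_j)\prod_{j\notin J}Z_j\,G$. Put $s_j=e^{u_j}$. By the mean value theorem, the $u$-derivatives of $G_J$ of order at most $M'$ are bounded by

$$C_{M'}\|G\|_{C^{M'+N}}\prod_{j\in J}\min(1,s_j).$$

Hence $G_J\prod_{j\in J}s_j^{-1/(2N)}$ and its derivatives decay exponentially in $u$. Fourier inversion writes $x_IG_J$ as an integral of powers $x^\zeta$ with $\operatorname{Re}\zeta_j=1/(4Nk_0)$ for $j\in J$. These exponents are admissible, and $M'=M+N+1$ gives the stated bound. □

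*Proof of Theorem 4.1* Assume $\|f\|\le1$ and $\gamma<1$, and let $L$ be a state. Since $|L(f)|\le C$, we may take $k$ large. Put $\delta=T^{-1+\gamma/4}$.

The function $f+\delta^4W$ has two representations as an integral of admissible powers. One is its monomial expansion, which involves only grid points. The other is $\sum_\ell\iint x^{\zeta+\bar\zeta'}d\nu_\ell(\zeta)\,d\bar\nu_\ell(\zeta')$, from Lemma 4.5. Apply Lemma 4.3(b) to their difference, and then Lemma 4.3(a). With $g_\ell=\int E\,d\nu_\ell\in\mathcal F_{1,k}\otimes\mathbb C$, we obtain

$$\Big|L(f+\delta^4W)-\sum_\ell L(g_\ell\bar g_\ell)\Big|\le C_M(T\delta)^{-M}\delta^{-5N-2}.$$

As $T\delta=T^{\gamma/4}$, the right side is at most $C\delta^4$ for a large fixed $M$. Each $L(g_\ell\bar g_\ell)$ is nonnegative. Thus $L(f)\ge-CT^{-4+\gamma}$ for all states, and Lemma 4.1(a) completes the proof. □

### 4.2 Positive forms and bounds for the StBQP

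**Corollary 4.1** *If $h\in\mathcal F_d$ is strictly positive on $X$, then $h\in\Sigma_\infty$.*

*Proof* The substitution $x_j\mapsto x_j^{2/d}$ and its inverse preserve $\Sigma_\infty$, so we may assume $d=2$. Apply Theorem 4.1 to $h-\varepsilon W$ with $\varepsilon=\min_Xh$. □

Taking $f=p-p^*W$ and $k_0=1$ gives the following bound.

**Corollary 4.2** *For fixed $n,m$ and $\gamma>0$, every StBQP satisfies $0\le p^*-p_k\le C\|p\|(\log k)^{-4+\gamma}$ for all $k\ge2$.*

## 5 Exactness: relations between the formulations

An exact certificate must accommodate zeros. The proofs of local–global principles in [21, 13] raise the degree freely, which is impossible here. Instead we use the fact that fractional exponents allow approximation within a fixed degree.

**Lemma 5.1** *For every rational $d>0$, the space $\mathcal F_d$ is dense in $C(X)$.*

*Proof* Suppose that a nonzero signed measure $\nu$ on $X$ annihilates $\mathcal F_d$. Choose a maximal $S$ with $\nu|_{X_S}\ne0$. Then $\int_{X_S}x^ad\nu=0$ for all rational $a\in dX_S$. By analyticity this extends to complex exponents over $dX_S$. So $x^a\nu|_{X_S}$ has vanishing Fourier transform in the coordinates $\log t_j$, a contradiction. □

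The next lemma plays the role of the Basic Lemma in [13, Chap. 9].

**Lemma 5.2** *Let $D\ge2$ be an integer, and let $f=v^\top Hv$ be nonnegative on $X$. Here the vector $v$ has entries in $\mathcal F_{1/2}$ and the symmetric matrix $H$ has entries in $\mathcal F_{D-1}$. If $H$ is positive definite at every zero of $f$ in $X$, then $f\in\Sigma_\infty$.*

*Proof* We first make the matrix positive definite everywhere. Let $\chi:X\to[0,1]$ be continuous, equal to one near the zeros of $f$, and supported where $H\succ0$. Then

$$H^0=\chi H+(1-\chi)f|v|^{-2}\,\mathrm{Id}$$

is continuous and positive definite on $X$. The difference $B=H^0-H$ vanishes near the zeros of $f$ and satisfies $v^\top Bv=0$.

Let $\kappa$ run over the vectors $v_ie_j-v_je_i$ with $i<j$, where $e_i$ are the unit vectors. Where $v\ne0$, the projection onto $v^\perp$ is $\Pi=|v|^{-2}\sum\kappa\kappa^\top$. Since $(\mathrm{Id}-\Pi)B(\mathrm{Id}-\Pi)=0$,

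$$B=\sum_\kappa(\kappa w_\kappa^\top+w_\kappa\kappa^\top),\qquad w_\kappa=|v|^{-2}\big(B-\tfrac12\Pi B\big)\kappa.$$

The $w_\kappa$ are continuous on $X$. By Lemma 5.1 we can approximate them by vectors $\tilde w_\kappa$ with entries in $\mathcal F_{D-3/2}$. Then $H^1=H+\sum(\kappa\tilde w_\kappa^\top+\tilde w_\kappa\kappa^\top)$ has entries in $\mathcal F_{D-1}$ and is positive definite on $X$. Moreover $v^\top H^1v=f$ exactly, because $\kappa^\top v=0$.

The compact set $H^1(X)$ lies in the interior of a cone generated by finitely many constant matrices $u_\ell u_\ell^\top$. A partition of unity gives continuous $h_\ell^0>0$ with $H^1=\sum h_\ell^0u_\ell u_\ell^\top$. Approximate them by $h_\ell^1\in\mathcal F_{D-1}$. Let $\Gamma$ be a linear right inverse of $(c_\ell)\mapsto\sum c_\ell u_\ell u_\ell^\top$, and put

$$h=h^1+\Gamma\Big(H^1-\sum h_\ell^1u_\ell u_\ell^\top\Big).$$

For a close enough approximation, all $h_\ell\in\mathcal F_{D-1}$ are positive on $X$. Since $f=\sum h_\ell\,(u_\ell^\top v)^2$, Corollary 4.1 applies. □

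**Theorem 5.1** (Local–global principle) *Let $f$ be a copositive polynomial, homogeneous of degree $D\ge2$ in each block. Suppose that its zero set $Z\subset X$ is finite and contained in one $X_S$, and that (3.3) holds on $Z$. Then $f\in\Sigma_\infty$ if and only if $f|_{X_S}$ is a sum of squares of formal power series at every point of $Z$.*

*Proof* Necessity holds because fractional powers are analytic on $X_S$. For sufficiency we may assume $Z\neq\emptyset$, by Corollary 4.1. Write

$$f=f_0+\sum_{j\notin S}x_jf_j,\tag{5.8}$$

where $f_0$ involves only the variables in $S$. By (3.3), $f_j>0$ on $Z$. We shall write each summand as $v^\top Hv$, with the degrees required in Lemma 5.2 and with $H\succ0$ on $Z$. The direct sum of these representations then proves the theorem.

*Step 1: a local estimate.* Set the pivot variables equal to one. At $\xi\in Z$ put $u=t-t(\xi)$, and let $\mathfrak m$ be the maximal ideal of $\mathbb R[[u]]$. We claim that there is $\ell$ such that $f_0-|v|^2$ is a sum of squares in $\mathbb R[[u]]$ for every vector $v$ with entries in $\mathfrak m^\ell$.

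For small $\eta$, the polynomial $|u|^2$ vanishes on $\{f_0=0,\ \eta-|u|^2\ge0\}$. The Positivstellensatz [1, Sect. 4.4] gives

$$|u|^{4\ell_0}+\sigma_0+\sigma_1(\eta-|u|^2)=gf_0,$$

with a polynomial $g$ and sums of squares $\sigma_0,\sigma_1$. Both $\eta-|u|^2$ and $C-g$, for large $C$, are squares in $\mathbb R[[u]]$. By hypothesis, $Cf_0-|u|^{4\ell_0}$ is therefore a sum of squares.

Take $\ell\ge2\ell_0+1$. Then $C^{-1}|u|^{4\ell_0}-|v|^2$ is a quadratic form in the monomials of degree $2\ell_0$, whose matrix over $\mathbb R[[u]]$ is positive definite at zero. Cholesky factorization proves the claim. We fix one $\ell$ for all $\xi\in Z$.

*Step 2: algebra after taking roots.* Choose $\mu\ge|Z|(2\ell+1)$ and put $x_j=z_j^{2\mu}$. This does not change the power series rings of Step 1. A *form of degree $e$* will mean a polynomial in $z$ that is homogeneous of degree $e$ in each block. Forms of degree $\mu$ belong to $\mathcal F_{1/2}$.

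Let $\mathfrak p_\xi\subset\mathbb R[z_S]$ be generated by the linear forms, each in a single block, that vanish at the point corresponding to $\xi$. Put $\mathfrak z=\prod_{\xi\in Z}\mathfrak p_\xi$, and let $\mathfrak z'\subset\mathbb R[z]$ be generated by $\mathfrak z$ and the $z_j$ with $j\notin S$. We need three facts.

(i) Forms in $z_S$ of any degree at least $\mu$ realize arbitrary jets of order $2\ell$ on $Z$. To treat one point, multiply a polynomial of degree at most $2\ell$ by $(2\ell+1)$st powers of linear forms that vanish at the other points but not at this one.

(ii) Let $q\le2\ell+1$. A multi-homogeneous polynomial in $z_S$, of degree at least $\mu$ in each block, that vanishes to order $q$ on $Z$ belongs to $\mathfrak z^q$. Indeed, ideals $I_1,\dots,I_s$ generated by linear forms satisfy [6, Lemma 3.2]

$$I_1\cdots I_s=\bigcap_{\emptyset\ne A\subseteq\{1,\dots,s\}}\Big(\sum_{i\in A}I_i\Big)^{|A|}.$$

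Apply this to $q$ copies of each $\mathfrak p_\xi$. Sets $A$ involving one point are covered by the vanishing assumption. If $A$ involves two points, the sum contains all variables $z_j$, $j\in S$, of some block, and the degree assumption applies.

(iii) Let $\mathfrak a$ be generated by multi-homogeneous polynomials of degree at most $\mu$ in each block, and let $v$ be a basis of its forms of degree $\mu$. Every form of degree $2D\mu$ in $\mathfrak a^2\mathfrak z'$ equals $v^\top H_0v$, where $H_0$ has entries in $\mathcal F_{D-1}$ and vanishes on $Z$. To see this, expand it into products of two generators of $\mathfrak a$, one generator of $\mathfrak z'$ and a monomial. Since $2D\mu\ge3\mu$, the monomial has enough factors to raise the first two generators to degree $\mu$. The same holds in $\mathbb R[z_S]$, with $\mathfrak z$ in place of $\mathfrak z'$.

*Step 3: the summand $f_0$.* Take $\mathfrak a=\mathfrak z^\ell\subset\mathbb R[z_S]$, with $v$ as in (iii). By Step 1 and (i), there is a vector $w$ of forms in $z_S$ of degree $\mu$ such that

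$$f_0-x_I^{D-1}(|v|^2+|w|^2)$$

vanishes to order $2\ell+1$ on $Z$. By (ii) and (iii), it equals $v^\top H_0v$ with $H_0=0$ on $Z$. This represents $f_0$ in the vector $(v,w)$, with a matrix that equals $x_I^{D-1}\mathrm{Id}\succ0$ on $Z$.

*Step 4: the summands $x_jf_j$.* Take $\mathfrak a=(z_j^\mu)$. Then $|v|^2=x_jg$ with $g>0$ on $X$. By (i), choose a form $h$ of degree $2(D-1)\mu$ that equals $f_j/g$ on $Z$. By (ii), applied to the terms involving only $z_S$, we have $f_j-hg\in\mathfrak z'$. By (iii),

$$x_jf_j=v^\top(h\,\mathrm{Id}+H_0)v,$$

with $H_0=0$ and $h>0$ on $Z$. This treats all summands of (5.8). □

**Corollary 5.1** *If the global minimizers of (1.1) are nondegenerate and have a common support, then $p_k=p^*$ for some $k$ and all its multiples. This is the case for almost every StBQP.*

*Proof* Nondegenerate minimizers are isolated, so there are finitely many. The Morse lemma gives the local condition of Theorem 5.1 for $f=p-p^*W$. The last assertion is Proposition 3.1. □

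## 6 A penalty function and scale-free certificates

Theorem 4.1 measures the error against the largest coefficient. We now measure the change in each coefficient against that coefficient itself, for arbitrary supports. We replace every term by a new variable and penalize the binomial relations among the terms. Fractional exponents keep the penalty homogeneous of the same degree as the objective.

**Theorem 6.1** (Scale-free certificates) *Fix a finite set $A\subset\mathbb Z_{\ge0}^N$ and $\gamma\in(0,1)$. There are $C$ and an integer $k_A\ge2$ such that every copositive $f=\sum_{b\in A}f_bx^b$ satisfies*

$$f+C(\log k)^{-2+\gamma}\,|f|\in\Sigma_k$$

*for all positive multiples $k$ of $k_A$.*

*Proof* Since $A$ has finitely many subsets, we may assume that all $c_b=|f_b|$ are positive. For $y\in\mathbb R_+^A$ put $\lambda(y)=\sum_b\operatorname{sgn}(f_b)\,y_b$.

A *circuit* is an affine dependence of $A$ with minimal support. We normalize it as $\alpha-\beta$, where $\alpha,\beta$ are probability vectors with disjoint supports. There are finitely many circuits, and they are rational. Let $k_0\ge2$ be a common denominator. Define

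$$\pi(y)=\sum_{\alpha-\beta}\Big(\sqrt{\theta y^\alpha}-\sqrt{(1-\theta)y^\beta}\Big)^2,\qquad\theta=\frac{c^\beta}{c^\alpha+c^\beta}.$$

This function is homogeneous of degree one, has coefficients bounded independently of $f$, and vanishes at $y_b=c_bx^b$. We claim that

$$\lambda(y)\ge-2|A|\sqrt{\pi(y)}\qquad\text{whenever }\textstyle\sum_b y_b=1.\tag{6.9}$$

Let $\delta>2\sqrt{\pi(y)}$. Then $\theta y^\alpha-(1-\theta)y^\beta<\delta$ for every circuit. Consider the linear inequalities

$$\log(y_b-\delta)\le\log c_b+u_0+b\cdot u\le\log(y_b+\delta)\qquad(b\in A)$$

in $(u_0,u)$, omitting the lower bound when $y_b\le\delta$. If they are inconsistent, Farkas' lemma has a certificate of minimal support [20, Theorem 22.6]. That is, some circuit has $y_b>\delta$ on the support of $\alpha$ and

$$\theta\,(y-\delta)^\alpha>(1-\theta)(y+\delta)^\beta,$$

where $\delta$ is subtracted or added in each coordinate. Weighted geometric means are superadditive, so $(y-\delta)^\alpha\le y^\alpha-\delta$ and $(y+\delta)^\beta\ge y^\beta+\delta$. This gives $\theta y^\alpha-(1-\theta)y^\beta>\delta$, a contradiction.

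The system therefore has a solution. The point $y_b'=c_be^{u_0+b\cdot u}$ satisfies $|y'-y|_\infty\le\delta$ and $\lambda(y')=e^{u_0}f(e^u)\ge0$. Thus $\lambda(y)\ge-|A|\delta$, which proves (6.9).

By (6.9) and homogeneity, the penalty function

$$h(y)=\lambda(y)+\varepsilon\sum_by_b+\frac{|A|^2}{\varepsilon}\,\pi(y)$$

is copositive for every $\varepsilon>0$. Let $k$ be a multiple of $k_0$, put $\varepsilon=(\log k)^{-2+\gamma}$, and substitute $y_b=v_b^2$. With a single block of variables $v$, we have $h\in\mathcal F_{2,k_0}$ and $\|h\|\le C/\varepsilon$. Theorem 4.1, with $2\gamma$ in place of $\gamma$, gives $h+C\varepsilon(\sum v_b)^2\in\Sigma_k$. Since $|A|\sum v_b^2-(\sum v_b)^2$ is a sum of squares, also $h+C\varepsilon\sum v_b^2\in\Sigma_k$.

Finally substitute $v_b=(c_bx^b)^{1/2}$. The term $\pi$ vanishes, and we obtain $f+C\varepsilon|f|\in\Sigma_{2k}$. So $k_A=2k_0$ works. □

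For the StBQP, fix $n,m$ and $\varepsilon>0$. Then one level $k$ certifies copositivity of the tensor $(a_{iji'j'}+\varepsilon|a_{iji'j'}|)$ for every copositive, partially symmetric tensor $(a_{iji'j'})$, however different the magnitudes of its entries. Proposition 2.1 excludes this for a fixed multiplier whenever $\varepsilon<1$.

## 7 An example with slow convergence

Choi's form [5], which is also Example 1 of [3], is

$$\begin{aligned}\Phi(u;v)={}&u_1^2v_1^2+u_2^2v_2^2+u_3^2v_3^2+2(u_1^2v_2^2+u_2^2v_3^2+u_3^2v_1^2)\\&-2(u_1u_2v_1v_2+u_1u_3v_1v_3+u_2u_3v_2v_3).\end{aligned}$$

It is nonnegative on $\mathbb R^6$ and is not a sum of squares. We place its origin at an interior point of $\Delta_4\times\Delta_4$. A related use of a quartic singularity, for the hierarchy on the sphere, appears in [16].

**Theorem 7.1** *For*

$$p(x,y)=\Phi(x_1-x_4,\,x_2-x_4,\,x_3-x_4;\ y_1-y_4,\,y_2-y_4,\,y_3-y_4)$$

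*we have $p^*=0$ and $p_k\le-c(\log k)^{-4}$ for all $k\ge3$.*

*Proof* Clearly $p^*=0$. Suppose that $p+\rho^5T^{-4}W\in\Sigma_k$, where $T=\log k$ and $0<\rho\le\frac12$. We show that $\rho$ is bounded below by an absolute constant.

Set $x_4=y_4=1$ and write the other six variables as $t_j=s_j^{2k}$. Then $p+\rho^5T^{-4}W=|G(s)|^2$ for a vector $G$ of real polynomials. Consequently

$$T^2|G(s)|\le C\prod_{j=1}^6\big(1+T|s_j^{2k}-1|\big)^2\qquad(s\in\mathbb R^6).\tag{7.10}$$

We extend this bound to complex points. Put $h=1/(kT)$. For real $\sigma$ and $v=|\sigma-1|$,

$$\log(1+T|\sigma^{2k}-1|)\le\log(1+2v/h)+2k\log(1+v).$$

The right side is bounded for $v\le h$. For $v>h$, the Poisson kernel of a nonreal point within distance $h/2$ of $1$ is at most $h/v^2$. The Poisson integral of the left side at such a point is therefore at most

$$C+Ckh\big(1+\log(1/h)\big)\le C.$$

The logarithm of the modulus of a polynomial is bounded in each half-plane by its Poisson integral. Apply this, one variable at a time, to the inner product of $G$ with any unit vector. By (7.10), the function

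$$\tilde G(w)=T^2G(1+hw_1/2,\dots,1+hw_6/2)$$

is bounded by an absolute constant on the unit polydisc. By Cauchy's estimates, its quadratic Taylor polynomial $Q$ satisfies $|\tilde G(w)-Q(w)|\le C|w|^3$ for $|w|\le\frac12$.

For real $w$ with $|w|\le\rho$ we have $T(t_j-1)=w_j+O(\rho^2)$, and hence $|\tilde G(w)|^2=\Phi(w)+O(\rho^5)$. In particular $|\tilde G(w)|\le C\rho^2$. It follows that

$$\rho^{-4}|Q(\rho w)|^2=\Phi(w)+O(\rho)$$

uniformly on the real unit ball. The left side is a sum of squares of degree at most four. These polynomials form a closed cone that does not contain $\Phi$, so $\rho$ is bounded below. □

We do not know whether the common support assumption can be removed from Theorem 5.1, whether $\gamma=0$ is allowed in Theorem 4.1, or whether the exponent 2 in Theorem 6.1 is optimal.
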